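\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\xm}{|\hat x|_{\min}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}

\title{Quantile-based Sparse Kaczmarz with Exact Steps:\\
Recovery from Corrupted and Noisy Linear Systems\\ at a Rate Set by the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile-based randomized sparse Kaczmarz method of Zhang, Wang and Zhang looks for sparse solutions of corrupted linear systems. For its exact-step version, the known error bound grows with the size of the corruptions and so does not imply recovery. We prove that on Gaussian systems the unmodified method recovers an $s$-sparse vector exactly, under a constant fraction of adversarial corruptions of any size. The shrinkage parameter only has to be on the scale of the typical nonzero entry. Up to logarithmic factors, $s$ equations suffice, every iterate has at most $s$ nonzero entries, and after an initial phase each digit of accuracy costs $s$ iterations. The earlier theorem needs at least $n$ equations and order $n$ iterations per digit, where $n$ is the number of unknowns. With noise, a stopping rule based on the quantile returns an error proportional to the noise level alone.
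\end{abstract}

\section{Introduction}

Kaczmarz-type methods work with one equation at a time, which has made them useful in tomography and compressed sensing \cite{LWSM}. The same feature makes them fragile, since one grossly wrong equation can undo all earlier progress. We consider the system
\begin{equation}\label{eq:sys}
Ax=b,\qquad b=\tilde b+b^c+r,\qquad \tilde b=A\hat x,
\end{equation}
where $A\in\R^{m\times n}$ has unit rows $a_i$, the unknown $\hat x$ has $s$ nonzero entries, the corruption $b^c$ has at most $\beta m$ nonzero entries of arbitrary size, and $r$ is noise.

For this problem Zhang, Wang and Zhang \cite{ZWZ} introduced the quantile-based randomized sparse Kaczmarz method (Quantile-RaSK). It draws an equation whose residual is below the $q$-quantile and takes a Bregman step for $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$. The step is either inexact or an exact Bregman projection. The exact version, Quantile-ERaSK, is the single-row method used in their experiments. Their main theorem bounds its error only up to a term proportional to $\|b-\tilde b\|$, which is positive without noise and grows with the corruptions. The theorem also gains nothing from sparsity: it needs $m\ge n$, and its contraction factor is no better than $1-1/(2n)$. Does Quantile-ERaSK recover $\hat x$, and can $s$ replace $n$?

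We answer both questions affirmatively for Gaussian matrices. The difficulty is that the quantile controls the residual of an accepted equation but not the length of the exact step. That length depends on how many coordinates lie near the shrinkage threshold, and these coordinates depend on the whole history, including the choices of the adversary. We show that there are few of them as long as the path of the iteration is short, and that the path stays short for all time.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The vector $v_J$ is $v$ with the entries outside $J$ set to zero. The soft shrinkage $\Sh_\lambda(z)=\sign(z)(|z|-\lambda)_+$ acts entrywise, and $\lambda>0$. Let $I=\supp\hat x$, $s=|I|$, $\xm=\min_{j\in I}|\hat x_j|$ and
\[
\alpha=\frac{\xm}{\xm+2\lambda},\qquad L=\log\frac{mn}{\alpha}.
\]
As in \cite{ZWZ}, $qm$ is an integer, and the $q$-quantile of $m$ numbers is the mean of the $qm$-th and $(qm+1)$-th smallest. We use $\xi$ for a standard normal variable, $\varphi$ for its density and $g$ for a standard normal vector. The function $\zeta$ on $[0,1)$ is defined by $\PP(|\xi|\le\zeta(p))=p$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q$, $\beta$ and the parameter $\kappa$ of Assumption 2 below.

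\subsection{Related work}
\subsubsection{Randomized sparse Kaczmarz}
Strohmer and Vershynin \cite{SV} proved linear convergence of the randomized Kaczmarz method. The sparse variant and its exact step come from \cite{LSW,LWSM}, where the exact step was observed to be much faster. Sch\"opfer and Lorenz \cite{SL} proved a linear rate, which is the same for both steps. Petra \cite{Petra} interpreted the method as dual coordinate descent, a view that we use throughout. See \cite{TL} for an averaged variant and \cite{JN} for a variant with hard thresholding.

\subsubsection{Quantile randomized Kaczmarz}
The quantile rule is due to Haddock, Needell, Rebrova and Swartworth \cite{HNRS}, and Steinerberger \cite{St} analyzed it for deterministic matrices. Later work treats noise \cite{JaN,BM}, time-varying corruption \cite{CHP} and subsampled quantiles \cite{CCMW,CLNY}. Explicit corruption levels in terms of truncated Gaussian moments appear in \cite{St} and, for streaming data with randomly placed corruptions, in \cite{BCC}. These results concern $\lambda=0$, with contraction factors $1-c/n$. Like them, we weigh the gain from uncorrupted accepted rows against the loss from corrupted ones.

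\subsubsection{Quantile randomized sparse Kaczmarz}
The closest result is \cite[Theorem 1]{ZWZ}, recalled in Section \ref{sec:known}. The recent paper \cite{ZZWZ} adds momentum and stopping rules. Its error horizon still depends on the size of the contamination. Outside the Kaczmarz family, $\ell_1$ regression tolerates any corruption fraction below about $0.239$ with $O(s\log(n/s))$ Gaussian equations \cite{KP}. We do not improve on those figures. Our subject is the convergence of the row-action method.

\subsection{Contribution and organization}
For Quantile-ERaSK on Gaussian systems we obtain:
\begin{itemize}
\item exact recovery, with no term depending on the size of the corruptions;
\item an explicit condition on $(q,\beta)$ that does not involve $\lambda$ or $\hat x$;
\item bounds of order $s$, up to powers of $L$, on the number of equations, the support of every iterate and the number of iterations per digit, valid over an infinite horizon for one fixed matrix;
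\item error $O(\sqrt n\|r\|_\infty)$ under noise, with a computable stopping rule.
\end{itemize}
Section 2 collects the tools. Section 3 gives the method, the main results and a lower bound on the number of iterations. Section 4 concludes. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Bregman distance and projection}
The conjugate of $f$ is $f^*(z)=\frac12\|\Sh_\lambda(z)\|^2$, with gradient $\Sh_\lambda$. Given $z\in\R^n$, we write
\[
x=\Sh_\lambda(z),\qquad e=x-\hat x,\qquad d=\|e\|,\qquad
D(z)=D_f^z(x,\hat x)=f^*(z)-\langle z,\hat x\rangle+f(\hat x).
\]
Thus $\nabla D(z)=e$ and $D(0)=f(\hat x)$. The first lemma contains elementary bounds of the kind used in \cite{SL}.

\begin{lemma}\label{lem:D}
We have $\frac12d^2\le D(z)\le\min\{d^2/\alpha,\ \frac12d^2+2\lambda\sqrt s\,d\}$. If $d<\xm$, then $D(z)=\frac12d^2$.
\end{lemma}

The Bregman projection onto a hyperplane moves $z$ along the normal until $\Sh_\lambda(z)$ satisfies the equation \cite{LSW}. It is governed by the function
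\[
\psi_{z,v}(t)=\langle v,\Sh_\lambda(z+tv)-\Sh_\lambda(z)\rangle,\qquad t\ge0,
\]
which is a sum of $n$ continuous, nonnegative and nondecreasing terms.

\begin{lemma}\label{lem:line}
Let $z,v\in\R^n$ and $t>0$.
\begin{enumerate}
\item[(a)] $\psi_{z,v}(t)\ge t\|v\|^2-2\lambda\|v\|_1$.
\item[(b)] If $t\le\tau$, then $\psi_{z,v}(t)\le\frac t\tau\big(\psi_{z,v}(\tau)+\psi_{z,-v}(\tau)\big)$.
\item[(c)] Let $\supp x\subset J\subset[n]$ and $h(t)=\E\psi_{z,g_J}(t)$. Then $\frac t2\|x\|_0\le h(t)\le t|J|$. If $H,w>0$ and $h(t)\le H$, then
\[
\PP\big(\psi_{z,g_J}(t)\le h(t)-w\big)\le e^{-w^2/(6tH)},\qquad
\PP\big(\psi_{z,g_J}(t)\ge h(t)+w\big)\le\frac{3tH}{w^2}.
\]
\end{enumerate}
\end{lemma}

\subsection{Probabilistic tools}
We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Gaussian concentration} \cite{BLM}. If $\Lambda$ is $1$-Lipschitz, then $\operatorname{Var}\Lambda(g)\le1$ and $\PP(|\Lambda(g)-\E\Lambda(g)|>u)\le2e^{-u^2/2}$. A $p\times p'$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt{p'}+u$ with probability at least $1-2e^{-u^2/2}$ (see \cite[Section 7.3]{V}).
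\item[(F2)] \emph{Talagrand's comparison inequality} \cite[Theorems 8.5.5 and 8.6.1]{V}. Let $\mathcal T\subset\R^m$, and suppose that $\PP(|X_y-X_{y'}|>u\|y-y'\|)\le2e^{-u^2/2}$ for all $y,y'\in\mathcal T$ and $u>0$. Then, with probability at least $1-2e^{-u^2}$,
\[
\sup_{y,y'\in\mathcal T}|X_y-X_{y'}|\le C\Big(\E\sup_{y\in\mathcal T}\langle g,y\rangle+u\operatorname{diam}\mathcal T\Big),
\]
where $C$ is absolute.
\item[(F3)] \emph{Vapnik--Chervonenkis relative deviations} \cite[Theorem 5.1]{BBL}. Let $P_m$ be the empirical measure of $m$ independent samples from $P$. Suppose that a class of sets cuts out at most $\Pi$ subsets of any $2m$ points, and put $\Delta=\log(8\Pi/p)/m$. With probability at least $1-p$, every set $F$ of the class satisfies $|P_m(F)-P(F)|\le2\sqrt\Delta$ and $P_m(F)\le2P(F)+4\Delta$.
\item[(F4)] \emph{Lower tails} \cite{Mau}. For independent $X_j\ge0$ and $w>0$,
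$\PP\big(\sum_j(X_j-\E X_j)\le-w\big)\le\exp\big(-w^2/(2\sum_j\E X_j^2)\big)$.
\end{enumerate}

\subsection{The known convergence result}\label{sec:known}
Let $D_k=D_f^{x_k^*}(x_k,\hat x)$ for the iterates of Quantile-RaSK. Let $\sigma_{\max}$ be the norm of $A$, and let $\tilde\sigma$ be the minimum of $\|A'w\|$ over unit vectors $w$ and submatrices $A'$ with $(q-\beta)m$ rows. Theorem 1 of \cite{ZWZ} assumes an inequality which implies
\[
2\sqrt\beta\,\sigma_{\max}<\frac{\alpha\tilde\sigma^2}{2\sigma_{\max}}.
\]
It therefore needs $(q-\beta)m\ge n$ and $\beta<\alpha^2/16$. For the exact step its conclusion is
\begin{equation}\label{eq:old}
\E D_{k+1}\le(1-\varrho)\E D_k+\varrho'\|r\|_\infty^2+\frac{2\|A\|_{1,2}}{\sqrt{qm}}\|r\|_\infty+\frac{2\lambda\|A\|_{1,2}}{qm}\|b-\tilde b\|,
\end{equation}
where $\|A\|_{1,2}^2=\sum_i\|a_i\|_1^2$. For the inexact step the last two terms are absent. The explicit constants satisfy $\varrho'\ge\frac12$ and, since $\tilde\sigma^2\le(q-\beta)m/n$, also $\varrho\le\alpha/(2n)$.

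\section{The Quantile-ERaSK method}
We first state the method and the assumptions. We then give three lemmas and the convergence results, with and without noise.

\subsection{The method and the assumptions}
Algorithm \ref{alg} is the exact-step case of \cite[Algorithm 1]{ZWZ}. It does not use $s$.

\begin{algorithm}[H]
\caption{Quantile-ERaSK \cite{ZWZ}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $b$, $\lambda$, $q$; set $x_0=x_0^*=0$
\For{$k=0,1,2,\dots$}
\State let $Q_k$ be the $q$-quantile of $|\langle a_i,x_k\rangle-b_i|$, $i\in[m]$
\State draw $i_k$ uniformly from $B_k=\{i:|\langle a_i,x_k\rangle-b_i|\le Q_k\}$
\State let $t_k$ minimize $f^*(x_k^*-ta_{i_k})+tb_{i_k}$, with least modulus in case of ties
\State set $x_{k+1}^*=x_k^*-t_ka_{i_k}$ and $x_{k+1}=\Sh_\lambda(x_{k+1}^*)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Assumption 1.} We have $a_i=g_i/\|g_i\|$, where the $g_i$ are the rows of a matrix $G\in\R^{m\times n}$ with independent standard normal entries. The vector $\hat x$ and the parameter $\lambda$ do not depend on $G$.

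\smallskip
\noindent\textbf{Assumption 2.} For some $\kappa\ge1$ we have $\|\hat x\|\le\kappa\lambda\sqrt s$, and the set $I_0=\{j:|\hat x_j|\ge\lambda/\kappa\}$ has at least $s/\kappa$ elements.

\smallskip
\noindent\textbf{Assumption 3.} We have $0<\beta<q<1-\beta$ and, with $\bar\zeta=\zeta(q+\beta)$,
\[
\Gamma_+:=\frac1{4\bar\zeta}\int_0^{q-\beta}\zeta(p)^2\,dp\ >\ \Gamma_-:=\beta\bar\zeta+\int_{1-\beta}^1\zeta(p)\,dp.
\]

Every $\hat x\ne0$ and $\lambda>0$ satisfy Assumption 2 for some $\kappa$, and the assumption does not restrict the smallest entry. For example, if $\lambda=1$ and the nonzero entries are standard normal, then $\kappa=2$ works with high probability, while $\alpha$ is of order $1/s$.

Assumption 3 can be checked from $\int_0^p\zeta^2=p-2\zeta(p)\varphi(\zeta(p))$ and $\int_p^1\zeta=2\varphi(\zeta(p))$. It holds for $q=0.9$ and $\beta=0.015$, where $\Gamma_+>0.075$ and $\Gamma_-<0.068$.

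The dimensions will satisfy, for a large constant $C_*$,
\begin{equation}\label{eq:size}
s\ge C_*L^3,\qquad m\ge C_*sL^{12}.
\end{equation}

\subsection{Quantile-ERaSK for corrupted and noisy linear systems}
Dividing $\hat x$, $b$ and $\lambda$ by $\lambda$ divides the iterates by $\lambda$ and changes neither $\alpha$ nor $\kappa$. In Lemmas \ref{lem:rows}--\ref{lem:drift} we therefore take $\lambda=1$ and write $\Sh=\Sh_1$. In these lemmas, Assumptions 1--3 and \eqref{eq:size} hold with $C_*$ sufficiently large.

A constant $K\ge\kappa$ will be fixed in the proof of Theorem \ref{thm:main}. Until then, constants that may depend on it are written $c_K,C_K$. The constant $C_*$ is chosen last. We write $o(1)$ for a quantity that tends to zero as $C_*\to\infty$ with $q,\beta,\kappa,K$ fixed, uniformly in everything else. With the absolute constant $C_1\ge1$ of Lemma \ref{lem:sparse}, put
\begin{equation}\label{eq:par}
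R=K\sqrt s\,L,\quad N=\min\{n,\lceil C_1R^2L^3\rceil\},\quad Y=C_1\big(1+R\sqrt{L/n}\big),\quad\theta=\frac{Y^2}{\sqrt s}.
\end{equation}
These quantities satisfy
\begin{equation}\label{eq:rel}
R=o(s),\quad s\le N\le C_KsL^5,\quad NL=o(m),\quad\theta N\le C_K\sqrt s\,L^5,\quad R/\theta\le KsL.
\end{equation}

The first lemma records uniform properties of the rows. Here $P_m$ is the empirical measure of $g_1,\dots,g_m$, and $P$ is the law of $g$.

\begin{lemma}\label{lem:rows}
With probability at least $1-Ce^{-2L}$, the following hold.
\begin{enumerate}
\item[(a)] For every $i$, we have $\|g_i\|=(1+o(1))\sqrt n$, $\|g_i\|_\infty\le3\sqrt L$ and $\|(g_i)_I\|\le2\sqrt s$. Moreover, $|g_{ij}|\ge\frac14$ for at least $\frac34|I_0|$ indices $j\in I_0$.
\item[(b)] For every unit vector $w$ with $\|w\|_0\le2N$, the empirical distribution function of the numbers $|\langle g_i,w\rangle|$ is uniformly within $o(1)$ of the distribution function of $|\xi|$. Moreover, every nonempty $E\subset[m]$ satisfies
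\[
\sum_{i\in E}\langle g_i,w\rangle^2\le C\Big(NL+|E|\log\frac{3m}{|E|}\Big).
\]
\item[(c)] Let $|J|\le N$, $z\in\R^n$, $t\ge0$ and $u\in\R$. Every set $F=\{v:\psi_{z,\pm v_J}(t)\le u\}$ or $F=\{v:\psi_{z,\pm v_J}(t)\ge u\}$ satisfies $P_m(F)\le2P(F)+CNL/m$.
\end{enumerate}
\end{lemma}

The iterates have the form $x_k^*=G^Ty_k$, where $y_0=0$ and step $k$ changes only the entry $i_k$ of $y_k$. Call $y\in\R^m$ \emph{admissible} if
\[
\|y\|_1\le R\qquad\text{and}\qquad\|\Sh(G^Ty)-\hat x\|\le R.
\]
The next lemma is the reason why $s$ can replace $n$. It does not depend on how $y$ was produced or on how many rows were used.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-Ce^{-2L}$, every admissible $y$ and $z=G^Ty$ satisfy
\[
\#\Big\{j:|z_j|\ge1-\frac1{2L}\Big\}\le N,\qquad\|y\|\le Y.
\]
\end{lemma}

The bound on $\|y\|$ lets us control long steps. A step of length $\ell$ typically adds $\ell^2$ to $\|y\|^2$, so the iteration can afford few long steps, whether or not they come from corrupted rows. We use this by subtracting $\|y\|^2/\theta$ from the potential function.

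\begin{lemma}\label{lem:drift}
There are constants $\nu\in(0,1)$ and $c_1,c_2>0$, depending only on $q,\beta,\kappa$, such that the following holds on the events of Lemmas \ref{lem:rows} and \ref{lem:sparse}, for every $b$ as in \eqref{eq:sys}. Let $y$ be admissible, let $z=G^Ty$, and suppose that $d>2\sqrt n\|r\|_\infty/\nu$. Let $y^+$ and $z^+=G^Ty^+$ be the random result of one step, and let $\ell=\|y^+-y\|_1$. Then $\ell\le3$. Moreover, if $1\le\omega\le64(1+\sqrt s/d)^3$, then
\[
Z=\frac\omega d\big(D(z^+)-D(z)\big)-\frac{\|y^+\|^2-\|y\|^2}\theta+\nu\ell+\frac{c_1}N\min\{\omega d,\sqrt s\}
\]
satisfies $\E e^{\gamma Z}\le1$ whenever $0<\gamma\le c_2/(\sqrt s+\omega d/\sqrt s)$.
\end{lemma}

We can now state the main result, for general $\lambda$.

\begin{theorem}[corrupted and noisy case]\label{thm:main}
Let Assumptions 1--3 hold. There are constants $C_*,C_0,C,c>0$, depending only on $q,\beta,\kappa$, with the following property. Suppose that \eqref{eq:size} holds, and put $N=\min\{n,\lceil C_0sL^5\rceil\}$. With probability at least $1-1/(mn)$ over $A$, the statement below holds simultaneously for all $b^c$ with $\|b^c\|_0\le\beta m$ and all $r$.

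Let $T\le\infty$ be the first $k$ with $\|x_k-\hat x\|\le C\sqrt n\|r\|_\infty$. With probability at least $1-1/(mn)$ over the sampled indices, the iterates of Algorithm \ref{alg} satisfy, for all integers $0\le k\le T$,
\begin{enumerate}
\item[(a)] $\|x_k\|_0\le N$;
\item[(b)] $\displaystyle\frac12\|x_k-\hat x\|^2\le D_f^{x_k^*}(x_k,\hat x)\le f(\hat x)\exp\Big(\frac{CL}\alpha-\frac{ck}N\Big)$.
\end{enumerate}
\end{theorem}

Without noise the conclusion holds at all times.

\begin{theorem}[corrupted case]\label{thm:exact}
Let $r=0$. On the event of Theorem \ref{thm:main}, statements (a) and (b) hold for every $k\ge0$. In particular, for every $\varepsilon\in(0,1)$,
\[
\|x_k-\hat x\|\le\varepsilon\|\hat x\|\qquad\text{for all }k\ge CN\Big(\frac L\alpha+\log\frac1\varepsilon\Big).
\]
\end{theorem}

\begin{remark}
The table compares these results with Section \ref{sec:known}. Constants are omitted except in the corruption fraction.
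\begin{center}\small
\begin{tabular}{llll}
\hline
 & \cite{ZWZ}, inexact step & \cite{ZWZ}, exact step & this paper, exact step\\
\hline
equations & at least $n$ & at least $n$ & $sL^{12}$\\
corruption fraction & below $\alpha^2/16$ & below $\alpha^2/16$ & $0.015$ for $q=0.9$\\
iterations, $r=0$ & $\frac n\alpha\log\frac1\varepsilon$ & recovery not implied & $\min\{n,sL^5\}\big(\frac L\alpha+\log\frac1\varepsilon\big)$\\
squared error horizon & at least $\frac n\alpha\|r\|_\infty^2$ & grows with $\|b^c\|$ & $n\|r\|_\infty^2$\\
\hline
\end{tabular}
\end{center}
In our bound the factor $1/\alpha$ affects only the length of the initial phase. On the other hand, the theorem of \cite{ZWZ} applies to deterministic matrices, and under noise it holds for all $k$. Ours is for Gaussian matrices, and under noise it ends when the noise level is reached.
\end{remark}

\begin{remark}
Lemma \ref{lem:drift} holds for all right-hand sides at once. The proof of Theorem \ref{thm:main} therefore also covers time-varying corruption and noise as in \cite{CHP}, even if they are chosen before each step as a function of the past. In that case $\|r\|_\infty$ stands for a uniform bound on the noise.
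\end{remark}

\begin{remark}
Statement (a) does not extend to all subgaussian matrices. If the entries of $A$ are $\pm n^{-1/2}$ and $b_{i_0}\ne0$, then all entries of $x_1^*$ have the same modulus, and $x_1$ has full support.
\end{remark}

\subsection{Stopping rule and lower bound}
The time $T$ depends on $\hat x$. Since the iterates are sparse, the quantile $Q_k$ estimates the error and gives a computable substitute.

\begin{corollary}\label{cor:stop}
Let $\delta>0$ and $\delta\ge C\|r\|_\infty$, and let $k_\delta$ be the first $k$ with $Q_k\le\delta$. With the probabilities stated in Theorem \ref{thm:main},
\[
k_\delta\le CN\Big(\frac L\alpha+\log\Big(2+\frac{f(\hat x)}{n\delta^2}\Big)\Big),\qquad\|x_{k_\delta}-\hat x\|\le C\sqrt n\,\delta.
\]
\end{corollary}

For fixed $\alpha$ and $\kappa$ and a small fixed $\varepsilon$, the iteration count of Theorem \ref{thm:exact} is optimal up to logarithmic factors. This holds among all rules for choosing rows and step sizes, even without corruption.

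\begin{proposition}\label{prop:lower}
Let Assumptions 1 and 2 hold, with $m\ge2$. With probability at least $1-2e^{-cs}$, every linear combination $z$ of at most $cs/\log m$ rows of $A$ satisfies $\|\Sh_\lambda(z)-\hat x\|\ge c\|\hat x\|$.
\end{proposition}

\section{Conclusion}
On Gaussian systems the corruption term in \eqref{eq:old} can be removed, and the sparsity replaces the dimension in both the number of equations and the rate. The algorithm needs no change. Our powers of $L$ are large, so the result is asymptotic, and we do not claim that they or Assumption 3 are sharp. The proof does not cover $s<C_*L^3$, structured matrices, or the behavior under noise after time $T$.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:D}]
Write $z=x+\lambda\sigma$ with $\sigma\in\partial\|x\|_1$. Then
\[
D(z)=\tfrac12d^2+\lambda\sum_{j\in I}\big(|\hat x_j|-\sigma_j\hat x_j\big).
\]
Each summand is nonnegative and vanishes if $x_j\hat x_j>0$. Otherwise $|e_j|\ge|\hat x_j|\ge\xm$, and the summand is at most $2|\hat x_j|\le2\min\{|e_j|,e_j^2/\xm\}$. Summing gives all the claims.
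\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:line}]
The entries of $\Sh_\lambda(z+tv)-\Sh_\lambda(z)-tv$ have modulus at most $2\lambda$, which gives (a).

The $j$-th term of $\psi_{z,v}(t)$ is at most $tv_j^2$, with equality if $v_jx_j>0$. Hence, if $x_j\ne0$, one of the directions $\pm v$ contributes $\tau v_j^2$ at time $\tau$, and (b) holds for this term. If $x_j=0$, the term has the form $|v_j|(t|v_j|-a)_+$ with $a\ge0$. It is convex and vanishes at $0$, so (b) holds for it too.

The same observation gives the bounds on $h$ in (c). The terms of $\psi_{z,g_J}(t)$ are independent, and each has the form $X=\xi\chi(\xi)$ with $\chi(0)=0$ and $0\le\chi'\le t$. Gaussian integration by parts gives
\[
\E X^2=\E\big[\chi(\xi)^2+2\xi\chi(\xi)\chi'(\xi)\big]\le3t\,\E X.
\]
The second moments thus sum to at most $3tH$. Apply (F4) and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
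We have $n\ge s\ge C_*L^3$, $mn\le e^L$ and $\PP(|\xi|\ge\frac14)>0.8$. Part (a) follows from (F1), Hoeffding's inequality and a union bound. For the second claim of (b), apply (F1) to all submatrices with $p$ rows and $\min\{2N,n\}$ columns, with $u^2=C(NL+p\log(3m/p))$. Then take a union bound over the submatrices and over $p$.

The remaining claims follow from (F3) once we show that $\log\Pi\le CNL$ for the classes involved. There are at most $(n+1)^{2N}$ supports $J$ of size at most $2N$, so we may fix $J$. Recall that $M$ affine functions on $\R^p$ have at most $(2M+1)^p$ sign patterns. Fix points $v^1,\dots,v^{2m}$.

For the sets $\{v:|\langle v,w\rangle|\le u\}$, membership of these points is determined by the signs of $4m$ affine functions of $(w_J,u)$. This gives the required bound.

For the sets in (c), the parameters are $(z_J,t,u)$. First fix the signs of the $2|J|(2m+1)$ affine functions $z_j\pm1$ and $z_j+tv^i_j\pm1$. On each resulting cell, the $2m$ functions $\psi_{z,v^i_J}(t)-u$ are affine in the parameters. The number of patterns is therefore at most $(CmN)^{2(N+2)}\le e^{CNL}$. The direction $-v$ is treated in the same way.
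\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
All constants in the estimates below are absolute. Put $\mu_0=1-1/L$. For $\mu\in\{\mu_0,1\}$, let $\Lambda_\mu(z)=\|\Sh_\mu(z)\|$, which is $1$-Lipschitz, and let $\bar\Lambda_\mu(\sigma)=\E\Lambda_\mu(\sigma g)$.

\smallskip\noindent\textbf{Step 1: uniform concentration.} We claim that, with probability at least $1-Ce^{-2L}$,
\begin{equation}\label{eq:unif}
\big|\Lambda_\mu(G^Ty)-\bar\Lambda_\mu(\|y\|)\big|\le CR\sqrt L\qquad\text{whenever }\|y\|_1\le R.
\end{equation}
Fix $\sigma\in(0,R]$ and let $\mathcal T=\{y:\|y\|=\sigma,\ \|y\|_1\le R\}$. We bound the increments by Schechtman's argument \cite{Sch}. For $y,y'\in\mathcal T$, the vectors $p=(y+y')/2$ and $w=(y-y')/2$ are orthogonal, so $G^Tp$ and $G^Tw$ are independent. Given $G^Tp=a$, the difference $\Lambda_\mu(G^Ty)-\Lambda_\mu(G^Ty')$ is distributed as
\[
\Lambda_\mu(a+\|w\|g)-\Lambda_\mu(a-\|w\|g).
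\]
This is an odd, $\|y-y'\|$-Lipschitz function of $g$. By (F1), the hypothesis of (F2) holds.

We have $\E\sup_{\mathcal T}\langle g,y\rangle\le R\sqrt{2\log(2m)}$ and $\operatorname{diam}\mathcal T\le2R$. Apply (F2) with $u=2\sqrt L$, and apply (F1) at one point of $\mathcal T$. This gives \eqref{eq:unif} on $\mathcal T$ with failure probability at most $Ce^{-4L}$.

Take a union bound over the $mn$ positive multiples of $R/(mn)$ up to $R$. Any other $y$ can be shrunk by at most $R/(mn)$ so that its norm is zero or such a multiple. On the event of Lemma \ref{lem:rows}(a) we have $\|G\|\le2\sqrt{mn}$, so this changes each term in \eqref{eq:unif} by at most $2R$. The claim follows.

\smallskip\noindent\textbf{Step 2: lowering the threshold.} For $\sigma>0$,
\[
\E\Lambda_\mu(\sigma g)^2=2n\sigma^2\int_0^\infty u^2\varphi(u+\mu/\sigma)\,du.
\]
If $u+\mu_0/\sigma\le2\sqrt L$, then $u+1/\sigma\le4\sqrt L$, and
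\[
\frac{\varphi(u+\mu_0/\sigma)}{\varphi(u+1/\sigma)}\le\exp\Big(\frac{u+1/\sigma}{\sigma L}\Big)\le e^{16}.
\]
For $\mu=\mu_0$, the other values of $u$ contribute at most $n\sigma^2\E[\xi^2;|\xi|>2\sqrt L]\le C\sigma^2$. Using the variance bound in (F1), we obtain
\begin{equation}\label{eq:lower}
\bar\Lambda_{\mu_0}(\sigma)^2\le e^{16}\big(\bar\Lambda_1(\sigma)^2+\sigma^2\big)+C\sigma^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: conclusion.} Let $y$ be admissible and $\sigma=\|y\|\le R$. Then $\Lambda_1(z)\le R+\|\hat x\|\le2R$, so \eqref{eq:unif} gives $\bar\Lambda_1(\sigma)\le CR\sqrt L$. By \eqref{eq:lower} and \eqref{eq:unif}, $\Lambda_{\mu_0}(z)^2\le CR^2L$. Each $j$ with $|z_j|\ge1-1/(2L)$ contributes at least $1/(4L^2)$ to $\Lambda_{\mu_0}(z)^2$, which proves the first bound. The second follows from
\[
\bar\Lambda_1(\sigma)\ge\sigma\E\|g\|-\sqrt n\ge(\sigma/2-1)\sqrt n.\qedhere
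\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We construct a length $\tau$ and show that the uncorrupted rows gain about $m\omega\tau\Gamma_+$ in total, while all losses sum to at most about $m\omega\tau\Gamma_-$. The constant $\nu$ is chosen in Step 6 and depends only on $q,\beta$. The implied constants in $O(\nu)$ depend only on $q,\beta$, and not on $\nu$.

Let $B$ be the set of accepted rows and $\mathcal C=\supp b^c$. Put
\[
\xi_i=\langle g_i,e\rangle/d,\qquad\eta_i=\|g_i\|(b_i-\tilde b_i),\qquad\rho_i=\|g_i\|(\langle a_i,x\rangle-b_i)=d\xi_i-\eta_i.
\]
Let $v_i=-g_i$ if $\rho_i\ge0$, and $v_i=g_i$ otherwise. If row $i$ is drawn, then $z^+=z+\ell_iv_i$, where $\ell_i$ is the least nonnegative solution of $\psi_{z,v_i}(\ell_i)=|\rho_i|$. Integrating $\nabla D$ along the step and using $\langle v_i,e\rangle\le|\eta_i|-|\rho_i|$, we get
\begin{align}
D(z^+)-D(z)&=\ell_i\langle v_i,e\rangle+\int_0^{\ell_i}\psi_{z,v_i}(t)\,dt\label{eq:id}\\
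&\le\ell_i|\eta_i|-\int_0^\infty\big(|\rho_i|-\psi_{z,v_i}(t)\big)_+dt.\label{eq:desc}
\end{align}
In this proof $y_i$ denotes the $i$-th entry of $y$. Then $\|y\|^2-\|y^+\|^2\le2\ell_i|y_i|-\ell_i^2$. We say that $x$ is \emph{near} if $d\le\sqrt s/(4\kappa^{3/2})$, and \emph{far} otherwise. If $x$ is far, then $\omega\le C$.

\smallskip\noindent\textbf{Step 1: residuals.} By Lemma \ref{lem:sparse}, $\|e\|_0\le N+s\le2N$, so Lemma \ref{lem:rows}(b) applies to the $\xi_i$. For $i\notin\mathcal C$ we have $|\eta_i|\le\nu d$. Hence more than $qm$ uncorrupted rows satisfy $|\rho_i|\le(\bar\zeta+\nu+o(1))d$. Since $\|g_i\|=(1+o(1))\sqrt n$, it follows that
\begin{equation}\label{eq:res}
|\rho_i|\le(\bar\zeta+2\nu)d,\qquad|\eta_i|\le(\bar\zeta+2\nu+|\xi_i|)d\qquad(i\in B).
\end{equation}
We also have $\sum_i\xi_i^2\le Cm$ and, for every $E\subset[m]$ with $|E|\ge(q-\beta-o(1))m$,
\begin{equation}\label{eq:mom}
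\frac1m\sum_{i\in E}\xi_i^2\ge\int_0^{q-\beta}\zeta^2-o(1),\qquad
\frac1m\sum_{i\in\mathcal C}|\xi_i|\le\int_{1-\beta}^1\zeta+o(1).
\end{equation}
The first bound holds because the $j$-th smallest $|\xi_i|$ is at least $\zeta((j/m-o(1))_+)$. The left side of the second is at most
\[
\beta\zeta(1-\beta)+\int_{\zeta(1-\beta)}^\infty\frac{\#\{i:|\xi_i|>u\}}m\,du.
\]
The integrand is within $o(1)$ of $\PP(|\xi|>u)$ and is at most $C/u^2$, which gives the claim.

\smallskip\noindent\textbf{Step 2: bounds for every accepted row.} By Lemma \ref{lem:line}(a), \eqref{eq:res} and $d\le R=o(n)$,
\[
\ell_i\le|\rho_i|/\|g_i\|^2+2\sqrt n/\|g_i\|\le3.
\]
Suppose that $x$ is near. At most $4\kappa^2d^2\le|I_0|/4$ indices of $I_0$ have $|x_j|<1/(2\kappa)$. By Lemma \ref{lem:rows}(a), at least $s/(2\kappa)$ indices therefore have both $|x_j|\ge1/(2\kappa)$ and $|g_{ij}|\ge\frac14$. Each of them contributes at least $|g_{ij}|\min\{t|g_{ij}|,|x_j|\}$ to $\psi_{z,v_i}(t)$, so
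\[
\psi_{z,v_i}(t)\ge\frac s{32\kappa}\min\Big\{t,\frac2\kappa\Big\}.
\]
Since $|\rho_i|\le Cd=o(s)$, we conclude that
\begin{equation}\label{eq:near}
\ell_i\le Cd/s\quad(i\in B)\qquad\text{and}\qquad\|x\|_0\ge s/(2\kappa)\qquad\text{if $x$ is near.}
\end{equation}

In either case, let $J_i=\{j\notin I:v_{ij}x_j>0\}$. Indices outside $I\cup J_i$ make a nonpositive contribution to $\langle v_i,e\rangle$, so $\langle v_i,e\rangle\le(2\sqrt s+\|(v_i)_{J_i}\|)d$. Also $\ell_i\|(v_i)_{J_i}\|^2\le\psi_{z,v_i}(\ell_i)=|\rho_i|$. By \eqref{eq:id},
\[
\frac{D(z^+)-D(z)}d\le C\ell_i\sqrt s+C\sqrt{\ell_id}.
\]
The right side is at most $C\sqrt s$ if $x$ is far, and at most $Cd/\sqrt s$ if $x$ is near. With $W=\sqrt s+\omega d/\sqrt s$, this gives
\begin{equation}\label{eq:jump}
\frac\omega d\big(D(z^+)-D(z)\big)\le CW.
\end{equation}

\smallskip\noindent\textbf{Step 3: the reference length.} If $N=n$, put $J=[n]$ and $t_*=\infty$. Otherwise put $J=\{j:|z_j|\ge1-1/(2L)\}$ and $t_*=1/(6L^{3/2})$. In both cases $\supp x\subset J$ and $|J|\le N$. Since $\|g_i\|_\infty\le3\sqrt L$, coordinates outside $J$ stay in $[-1,1]$ during a step of length at most $t_*$. Thus
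\begin{equation}\label{eq:loc}
\psi_{z,\pm g_i}(t)=\psi_{z,\pm(g_i)_J}(t)\qquad(t\le t_*).
\end{equation}
Let $h$ be as in Lemma \ref{lem:line}(c); it is continuous and nondecreasing. Define
\[
H=(\bar\zeta+3\nu)d,\qquad\tau=\sup\{t\le t_*:h(t)\le H\}.
\]
If $N=n$, then $h(t)\ge n(t-2)$ by Lemma \ref{lem:line}(a). Hence $\tau\le3$ in both cases. We have $h(\tau)\le H$, with equality if $\tau<t_*$.

If $x$ is near, Lemma \ref{lem:line}(c) and \eqref{eq:near} give $\tau\le Cd/s\le C/\sqrt s$, and so $\tau<t_*$ by \eqref{eq:size}. Whether $x$ is near or far, we obtain
\begin{equation}\label{eq:tau}
d/\tau\ge c\sqrt s,\qquad\omega\tau\le CW.
\end{equation}
From $h(t)\le tN$ we get $\tau\ge\min\{t_*,\bar\zeta d/N\}$. Also $t_*\ge\sqrt s/N$. With $c_1=\nu\min\{1,\bar\zeta\}$, it follows that
\begin{equation}\label{eq:tau2}
\frac{c_1}N\min\{\omega d,\sqrt s\}\le\nu\omega\tau,\qquad\text{and}\qquad m\tau\ge c_KC_*L^7d\ \text{ if }\tau<t_*.
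\end{equation}

Define two exceptional sets of rows. Let
\[
E_1=\{i:\min_\pm\psi_{z,\pm g_i}(\tau)\le H-\nu d\}\ \text{ if }\tau<t_*,\qquad E_1=[m]\ \text{ if }\tau=t_*,
\]
and let $E_2=\{i:\max_\pm\psi_{z,\pm g_i}(\tau)\ge H+\nu d\}$. By \eqref{eq:loc}, Lemma \ref{lem:rows}(c), Lemma \ref{lem:line}(c) and \eqref{eq:tau},
\[
|E_2|\le Cm/\sqrt s+CNL=o(m),\qquad|E_1|\le4me^{-c\sqrt s}+CNL\le CNL\ \text{ if }\tau<t_*.
\]
Lemma \ref{lem:rows}(b) then gives
\begin{equation}\label{eq:exc}
\sum_{i\in E_1}(1+\xi_i^2)\le CNL^2\qquad\text{if }\tau<t_*.
\end{equation}

\smallskip\noindent\textbf{Step 4: the gain.} Let $B'=B\setminus(\mathcal C\cup E_2)$, so that $|B'|\ge(q-\beta-o(1))m$. For $i\in B'$, Lemma \ref{lem:line}(b) gives $\psi_{z,v_i}(t)\le2(\bar\zeta+4\nu)d\cdot t/\tau$ on $[0,\tau]$. By \eqref{eq:res}, this linear bound reaches $|\rho_i|$ before time $\tau$. So $\omega/d$ times the integral in \eqref{eq:desc} is at least
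\[
V_i:=\frac{\omega\tau\rho_i^2}{4(\bar\zeta+4\nu)d^2}.
\]
Put $V_i=0$ for $i\in B\setminus B'$. For $i\in B'$ we have $\rho_i^2/d^2\ge\xi_i^2-O(\nu)$. By \eqref{eq:mom},
\begin{equation}\label{eq:gain}
\sum_{i\in B}V_i\ge m\omega\tau\big(\Gamma_+-O(\nu)-o(1)\big).
\end{equation}

\smallskip\noindent\textbf{Step 5: the loss.} Let $Z_i$ be the value of $Z$ when row $i$ is drawn. By \eqref{eq:desc} and \eqref{eq:tau2},
\[
Z_i\le U_i+\nu\omega\tau-V_i,\qquad
U_i:=\Big(\frac{\omega\ell_i|\eta_i|}d+\nu\ell_i+\frac{2\ell_i|y_i|-\ell_i^2}\theta\Big)_+.
\]
If $i\in B\setminus E_1$, then $\psi_{z,v_i}(\tau)>|\rho_i|$ by \eqref{eq:res}, so $\ell_i\le\tau$. We use $|\eta_i|\le\nu d$ outside $\mathcal C$, and \eqref{eq:res} and \eqref{eq:mom} on $\mathcal C$. Since $\|y\|_1/\theta\le KsL=o(m)$, this yields
\begin{equation}\label{eq:loss}
\sum_{i\in B\setminus E_1}U_i\le m\omega\tau\big(\Gamma_-+O(\nu)+o(1)\big).
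\end{equation}
We next show that
\begin{equation}\label{eq:loss2}
\sum_{i\in B\cap E_1}U_i=o(m\omega\tau).
\end{equation}

If $x$ is near, then $\tau<t_*$. By \eqref{eq:res}, \eqref{eq:near}, \eqref{eq:exc} and \eqref{eq:rel}, the sum is at most
\[
\frac{C\omega d}s\big(NL^2+R/\theta\big)\le C_K\omega dL^7.
\]
This is $o(m\omega\tau)$ by \eqref{eq:tau2}.

If $x$ is far, then $\omega\le C$, and the negative quadratic term gives a bound that does not involve $\ell_i$:
\[
U_i\le\max_{t\ge0}\Big(C(1+|\xi_i|)t-\frac{t^2}{2\theta}\Big)+\frac{2y_i^2}\theta\le C\theta(1+\xi_i^2)+\frac{2y_i^2}\theta.
\]
By Lemma \ref{lem:sparse}, $\|y\|^2/\theta\le\sqrt s$. There are two cases.
\begin{itemize}
\item If $\tau<t_*$, then \eqref{eq:exc} and \eqref{eq:rel} bound the sum by $C\theta NL^2+2\sqrt s\le C_KdL^7$. Again \eqref{eq:tau2} applies.
\item If $\tau=t_*$, then $N<n$. Hence $n\ge R^2L^3$, $Y\le2C_1$, and $\theta\le C/\sqrt s=o(t_*)$ by \eqref{eq:size}. The sum is at most $C\theta m+2\sqrt s=o(m\tau)$.
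\end{itemize}
This proves \eqref{eq:loss2}.

\smallskip\noindent\textbf{Step 6: the exponential moment.} By \eqref{eq:jump}, \eqref{eq:tau}, \eqref{eq:tau2}, $\ell_i\le3$ and $\|y\|^2/\theta\le\sqrt s$, both $Z_i$ and $V_i$ are at most $M=CW$. This constant does not depend on $K$. Hence $Z_i\le U_i'-V_i$, where $U_i'=\min\{U_i+\nu\omega\tau,2M\}$. For $a,a'\in[0,\nu]$,
\[
e^{a-a'}-1\le(e^a-1)+(e^{-a'}-1)\le(1+\nu)a-(1-\nu)a'.
\]
If $2\gamma M\le\nu$, then \eqref{eq:gain}, \eqref{eq:loss} and \eqref{eq:loss2} give
\[
\sum_{i\in B}\big(e^{\gamma Z_i}-1\big)\le\gamma m\omega\tau\big(\Gamma_--\Gamma_++O(\nu)+o(1)\big).
\]
By Assumption 3, the right side is negative when $\nu$ is small in terms of $q,\beta$ and $C_*$ is large. Since the row is uniform on $B$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda=1$ and fix $G$ in the events of Lemmas \ref{lem:rows} and \ref{lem:sparse}. These fail with probability at most $Ce^{-2L}\le1/(mn)$. Write $d_k=\|x_k-\hat x\|$ and $D_k=D(x_k^*)$, so that $D_0\le2\kappa^2s$. Let $T$ be the first $k$ with $d_k\le2\sqrt n\|r\|_\infty/\nu$, and let $T'$ be the first $k$ for which $y_k$ is not admissible. Note that $y_0=0$ is admissible.

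We apply Lemma \ref{lem:drift} to two concave functions of $D_k$. The first bounds the length of the path, in the manner of the Kurdyka--\L ojasiewicz argument \cite{Kur}. The second gives the rate.

\smallskip\noindent\textbf{Step 1: a maximal inequality.} Let $\Phi$ be concave and differentiable on $(0,\infty)$, extended to $0$ by its limit, which may be $-\infty$. Suppose that $\omega_k=\Phi'(D_k)d_k$ and a fixed $\gamma$ satisfy the conditions of Lemma \ref{lem:drift} for all $k<\min\{T,T'\}$. Let $Z^{(k)}$ be the corresponding variables. Then $\exp(\gamma\sum_{l<k}Z^{(l)})$, stopped at $\min\{T,T'\}$, is a nonnegative supermartingale. By Ville's maximal inequality, it never exceeds $e^{2L}$, except with probability $e^{-2L}$. Concavity gives $\Phi(D_{l+1})-\Phi(D_l)\le\omega_l(D_{l+1}-D_l)/d_l$. Hence, outside the exceptional event, all $k\le\min\{T,T'\}$ satisfy
\begin{equation}\label{eq:max}
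\Phi(D_k)+\nu\|y_k\|_1+\frac{c_1}N\sum_{l<k}\min\{\omega_ld_l,\sqrt s\}\le\Phi(D_0)+16\sqrt s+\frac{2L}\gamma.
\end{equation}
Here we used $\|y_k\|^2/\theta\le16\sqrt s$. This holds even at $k=T'$, because $\|y_k\|\le\|y_{k-1}\|+3\le4Y$.

We shall also use the following consequence of Lemma \ref{lem:D}:
\begin{equation}\label{eq:alt}
\text{if }D_k>d_k^2,\quad\text{then}\quad D_k\le4\sqrt s\,d_k,\quad\alpha D_k\le d_k^2,\quad\xm\le d_k.
\end{equation}

\smallskip\noindent\textbf{Step 2: the path is short.} Let
\[
\Phi_1(u)=2\sqrt u+\int_0^u\min\Big\{\frac1{\sqrt{\alpha w}},\frac{4\sqrt s}w\Big\}\,dw.
\]
By \eqref{eq:alt} and $D_k\ge d_k^2/2$,
\[
1\le\Phi_1'(D_k)d_k\le\sqrt2+8\sqrt s/d_k.
\]
For $k<T'$ we have $d_k\le R\le s$, so Step 1 applies to $\Phi_1$ with $\gamma=c/\sqrt s$. Splitting the integral at $w=\alpha s$ gives
\[
\Phi_1(D_0)\le2\sqrt{D_0}+2\sqrt s+4\sqrt s\log(2\kappa^2/\alpha)\le C\sqrt s\,L.
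\]
Since $\Phi_1(D_k)\ge d_k$, inequality \eqref{eq:max} yields
\[
d_k+\nu\|y_k\|_1\le C'\sqrt s\,L\qquad(k\le\min\{T,T'\}),
\]
where $C'$ does not depend on $K$. We now fix $K=\max\{\kappa,C'/\nu\}$, and then $C_*$. The last display shows that $y_k$ is admissible for every integer $k\le\min\{T,T'\}$. By the definition of $T'$, it is therefore admissible for every integer $k\le T$. Lemma \ref{lem:sparse} gives (a), with $C_0=C_1K^2$.

\smallskip\noindent\textbf{Step 3: the rate.} Let
\[
\Phi_2(u)=\log u+\int_0^u\min\Big\{\frac2{\alpha(w+\xm^2)},\frac{16s}{w^2}\Big\}\,dw.
\]
Again by \eqref{eq:alt} and $D_k\ge d_k^2/2$,
\[
1\le\Phi_2'(D_k)d_k^2\le2+\min\{4/\alpha,\ 64s/d_k^2\}.
\]
For $\Phi=\Phi_1+\sqrt s\,\Phi_2$ and $k<\min\{T,T'\}$, we thus have
\[
1\le\omega_k\le64(1+\sqrt s/d_k)^3,\qquad\sqrt s\le\omega_kd_k\le Cs/\alpha.
\]
So Step 1 applies to $\Phi$ with $\gamma=c\alpha/\sqrt s$. Since $\xm\ge2\alpha$,
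\[
\Phi_2(D_0)\le\log D_0+\frac2\alpha\log\Big(1+\frac{D_0}{\xm^2}\Big)\le\log D_0+\frac{CL}\alpha.
\]
Also $\Phi(D_k)\ge\sqrt s\log D_k$. On the event of Step 2, dividing \eqref{eq:max} by $\sqrt s$ gives
\[
\log D_k\le\log D_0+\frac{CL}\alpha-\frac{c_1k}N\qquad(k\le T),
\]
which is (b). The two applications of Step 1 fail with total probability at most $2e^{-2L}\le1/(mn)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $T<\infty$, then $x_T=\hat x$. More than $qm$ residuals then vanish, so $Q_T=0$ and every later step is zero. Hence (a) and (b) hold for all $k$. Assumption 2 gives $\|\hat x\|^2\ge\lambda^2s/\kappa^3$, so $f(\hat x)\le C\|\hat x\|^2$. The iteration count follows from (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stop}]
Work on the events in the proof of Theorem \ref{thm:main}. For $k\le T$, the error $e_k=x_k-\hat x$ is $2N$-sparse, so Lemma \ref{lem:rows}(a) and (b) apply. More than $qm$ uncorrupted rows have $|\langle a_i,e_k\rangle|\le Cd_k/\sqrt n$. At least $(q-\beta)m$ uncorrupted rows are accepted, and one of them has $|\langle a_i,e_k\rangle|\ge cd_k/\sqrt n$. Therefore
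\[
cd_k/\sqrt n-\|r\|_\infty\le Q_k\le Cd_k/\sqrt n+\|r\|_\infty.
\]
If $T<\infty$, this gives $Q_T\le C\|r\|_\infty\le\delta$, so $k_\delta\le T$ in all cases. For $k<k_\delta$, the upper bound gives $d_k\ge c\sqrt n\,\delta$, and Theorem \ref{thm:main}(b) then bounds $k$. The lower bound at $k=k_\delta$ gives the error estimate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $\lambda=1$ and put $w=(\hat x+\sign\hat x)_{I_0}$, so that $\|w\|^2\ge s/\kappa$. Let $j\in I_0$. If $x_j\hat x_j>0$, then $z_j-w_j=e_j$. Otherwise $|e_j|\ge1/\kappa$ and $|z_j-w_j|\le|e_j|+2\le3\kappa|e_j|$. Hence $\|z_{I_0}-w\|\le3\kappa d$.

The restrictions to $I_0$ of $k\le|I_0|/16$ fixed rows span a uniformly distributed $k$-dimensional subspace of $\R^{I_0}$. By concentration on the sphere \cite[Section 5.3]{V}, the projection of $w$ onto it has norm at most $\|w\|/2$, except with probability $2e^{-c|I_0|}$. For $k\le cs/\log m$ we may take a union bound over the at most $m^k$ choices of rows. Then $\|z_{I_0}-w\|\ge\|w\|/2$ for every $z$ in the statement, and so $d\ge c\sqrt s\ge c\|\hat x\|$.
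\end{proof}

\end{document}
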